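# A Priori Tours Through a Random Subset of the Customers: A Short Proof of Jaillet's Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tour is fixed through $m$ customers who are always present and $n$ who may be absent, and the absent ones are skipped. Suppose that subsets of the $n$ customers of equal size are equally likely. Jaillet (1988) expressed the expected length of the resulting route as a weighted sum of $n+1$ quantities determined by the tour. We prove his formula, for arbitrary distances and every such law, by cutting one auxiliary walk in two ways. No arcs are classified and no series is summed. We also give a direct proof of his bound on the performance of an optimal traveling salesman tour, which assumes the triangle inequality and either $m\ge1$ or $n$ prime. A six-node example with asymmetric distances shows that this last assumption cannot be dropped, contrary to his conjecture.

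---

In the Probabilistic Traveling Salesman Problem (PTSP), the order of the customers is chosen before it is known which of them need service. A delivery van, for instance, may keep the same round all year, always calling at its depot and its regular clients, but calling at the other addresses only when they have placed an order. A round is judged by the average distance driven. The problem is due to Jaillet (1985, 1988), and Bertsimas, Jaillet and Odoni (1990) placed it in the wider setting of a priori optimization.

The main result of Jaillet (1988) is a closed form for this average: his Theorem 1, together with its extension to general laws in his Section 2.2. When every customer may be absent, the formula follows at once from linearity of expectation. This is the version used, for example, by Bowler, Fink and Ball (2003) and by Christalla, Puhlmann and Traub (2025).

The difficulty comes from the customers who are always present. The formula counts them when it measures steps along the tour, yet its weights do not depend on their number or their places. An arc may then occur in several terms, and several times in one term. Jaillet sorts the arcs into four types, counts the occurrences of each type, and sums the resulting series in an appendix. For general laws he works out one type and indicates that the others are similar.

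We replace this verification by a single construction. Drive $n$ laps of the tour, and decide where to stop by repeating the pattern of presences with period $n$. Cut at the permanent customers, this walk gives $n$ times the expected length. Cut at the stops called for by the pattern, it gives $n$ times the formula.

The ingredients are standard: linearity of expectation, coupling, and the division of a stationary sequence at its successive marks, as in Kac (1947). We do not know of an earlier use of this construction for the formula. Our comparisons are with the 1988 article; we have not been able to consult the longer account of Jaillet (1985), or the further bounds of Bertsimas and Howell (1993).

Section 1 fixes the notation, and Section 2 proves the formula. Sections 3 and 4 concern Jaillet's Theorem 2, on the use of an optimal traveling salesman (TSP) tour as an a priori tour. Section 3 gives the counterexample to his conjecture, and Section 4 proves the theorem. Section 5 concludes. No proof relies on an outside result.

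## 1. Notation and Assumptions

We use Jaillet's model. A complete directed graph has $q=m+n$ nodes, of which $m\ge0$ are *black* (always present) and $n\ge1$ are *white*. Distances satisfy $d(u,v)\ge0$ and $d(v,v)=0$. Symmetry is never assumed, and the triangle inequality is assumed only where stated.

A random set of $K$ white nodes is present. Its law is *node-invariant*: sets of equal size are equally likely. Equivalently, permuting the white nodes leaves the law unchanged. The distribution of $K$ is arbitrary.

Given a tour $t$, the *route* is the closed walk that visits the present nodes in the order of $t$. Its length is $L_t$, which is zero if fewer than two nodes are present. We write $t1$ for an optimal TSP tour through all $q$ nodes, and $tp$ for a tour minimizing $E[L_t]$.

**The lengths.** Number the nodes so that $t=(1,2,\dots,q,1)$. We call the integers *positions*. Position $i$ carries the node congruent to $i$ modulo $q$, and has the color of that node. For $i<j$, let $D(i,j)$ be the length of the walk from position $i$ to position $j$ whose intermediate stops are the black positions between them. This is Jaillet's transformed distance $d_{m,t}$, and $D(i+q,j+q)=D(i,j)$. Put

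$$L^{(r)}_{m,t}=\sum_{i=1}^{q}D(i,\,i+r+1)\qquad(0\le r\le n-1),$$

and let $L^{(n)}_{m,t}$ be the length of the route when only the black nodes are present.

**The weights.** Let $w_1,\dots,w_n$ be the white nodes in the order of $t$, with subscripts read modulo $n$. For $0\le r\le n-1$, define the event

$$A_{i,r}=\{w_i\text{ and }w_{i+r+1}\text{ are present, and }w_{i+1},\dots,w_{i+r}\text{ are absent}\}.$$

By node-invariance, its probability depends on neither $i$ nor $t$. Put

$$\alpha_r=P(A_{i,r})\quad(0\le r\le n-1),\qquad \alpha_n=P(K=0).$$

## 2. The Expected Length of a Tour

### 2.1. Case of a Node-Invariant Law

**Theorem 1** (Jaillet 1988). *For any distances, any node-invariant law and any tour $t$,*

$$E[L_t]=\sum_{r=0}^{n}\alpha_r\,L^{(r)}_{m,t}. \tag{1}$$

**Proof.** Call position $i$ *marked* if $w_i$ is present. The rule applies to black and white positions alike, and $w_i$ need not be the node carried by position $i$. The nodes repeat with period $q$ and the marks with period $n$, so we may close the positions $1,\dots,nq$ into a circle. Go once around this circle, stopping at every position that is black or marked. Let $\Lambda$ be the length of this closed walk, or zero if there is no stop. We compute $E[\Lambda]$ twice.

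*Cut at the black positions.* If $m\ge1$, the black nodes divide $t$ into $m$ stretches, and the circle consists of $n$ copies of each. Consider a stretch with $h$ white nodes, so that $h\le n$. On the route, the stops inside it are decided by the presence of $h$ consecutive terms of the sequence $(w_i)$. In each copy on the circle, they are also decided by $h$ consecutive terms of $(w_i)$. By node-invariance the two patterns of stops have the same law, so each copy has the same expected length as that stretch of the route. Adding over all copies gives

$$E[\Lambda]=n\,E[L_t]. \tag{2}$$

If $m=0$, position $i$ carries $w_i$, so $\Lambda=nL_t$ and (2) again holds.

*Cut at the marks.* If $K=0$ there is no mark, and $\Lambda=nL^{(n)}_{m,t}$. Otherwise successive marks are at most $n$ apart. Positions $i$ and $i+r+1$ are successive marks exactly when $A_{i,r}$ occurs, and the walk between them then has length $D(i,i+r+1)$. Hence

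$$E[\Lambda]=\alpha_n\,nL^{(n)}_{m,t}+\sum_{r=0}^{n-1}\alpha_r\sum_{i=1}^{nq}D(i,i+r+1)=n\sum_{r=0}^{n}\alpha_rL^{(r)}_{m,t}. \tag{3}$$

Comparing (2) with (3) gives (1). ∎

Figure 1 shows the construction in a small case.

| Position | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Node carried | $b$ | $x$ | $y$ | $b$ | $x$ | $y$ |
| Mark decided by | $x$ | $y$ | $x$ | $y$ | $x$ | $y$ |

**Figure 1.** The circle for $t=(b,x,y,b)$, with $b$ black and $x,y$ white. If $x$ is present and $y$ absent, positions 1, 3 and 5 are marked. The first cut gives the pieces $(b,y,b)$ and $(b,x,b)$. The second gives $(b,y)$, $(y,b,x)$ and $(x,b)$.

### 2.2. Values of the Weights

The weights can be read off their definition. Note that $A_{i,n-1}$ is the event that $w_i$ is the only white node present.

If the white nodes are present independently with probability $p$, then (1) becomes

$$E[L_t]=p^2\sum_{r=0}^{n-2}(1-p)^rL^{(r)}_{m,t}+p(1-p)^{n-1}L^{(n-1)}_{m,t}+(1-p)^nL^{(n)}_{m,t}.$$

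This is expression (1) of Jaillet (1988).

For a general node-invariant law, a given set of $k$ white nodes is the set of absentees with probability $P(K=n-k)/\binom nk$. For $r\le n-2$, exactly $\binom{n-2-r}{k-r}$ of these sets realize $A_{i,r}$. Therefore

$$\alpha_r=\sum_{k=r}^{n-2}\frac{\binom{n-2-r}{k-r}}{\binom nk}P(K=n-k)\quad(r\le n-2),\qquad \alpha_{n-1}=\frac{P(K=1)}{n},\qquad\alpha_n=P(K=0).$$

These are the weights in his expression (2), so Theorem 1 contains his result in its general form.

**Comments**

1. The proof explains why the weights ignore the black nodes: they describe the gaps between marks, and the marks are laid down without regard to color.

2. The proof uses only that the law is unchanged by the shift $w_i\mapsto w_{i+1}$. For a fixed tour, (1) therefore holds under this weaker hypothesis, with the weights defined as in Section 1.

## 3. Using the TSP Solution: A Counterexample

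Let $\rho=E[K]/n$. Under the triangle inequality, Theorem 2 of Jaillet (1988) states that

$$\frac{E[L_{t1}]-E[L_{tp}]}{E[L_{tp}]}\le\frac{1-\rho}{\rho} \tag{4}$$

if $m\ge1$, or if $m=0$ and $n$ is prime. He conjectured that for $m=0$ the bound holds for every $n$. In his model, where distances may be asymmetric, it does not.

Take six white nodes $0,\dots,5$, read modulo 6, and no black node. Let $H$ be the directed graph with

- the arcs $(i,i+1)$, of *step* 1 and length 7;
- the arcs $(i,i+2)$, of step 2 and length 6;
- the single arc $(0,3)$, of step 3 and length 10.

Let $d$ be the shortest-path distance in $H$, so that the triangle inequality holds. Any two arcs have total length at least 12. Thus $d$ agrees with the listed lengths on the arcs of $H$, and is at least 12 on every other pair of distinct nodes. Let exactly five nodes be present, chosen uniformly, so that $\rho=5/6$.

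*The optimal TSP tour.* A tour using a pair outside $H$ has length at least $12+5\cdot6=42$. The six steps of a tour inside $H$ add up to a multiple of 6. If it avoids $(0,3)$, its steps are all 1, which gives length 42, or all 2, which gives no tour. If it uses $(0,3)$, its other steps are one 1 and four 2's. The step 1 must leave node 1, since node 3 has already been entered. Hence the unique optimal tour is

$$t1=(0,3,5,1,2,4,0),\qquad\text{of length }41.$$

*Skipping a node of $t1$ saves nothing.* The six possible shortcuts are as follows.

| Shortcut | $(0,5)$ | $(3,1)$ | $(5,2)$ | $(1,4)$ | $(2,0)$ | $(4,3)$ |
|---|---|---|---|---|---|---|
| Total step | 5 | 4 | 3 | 3 | 4 | 5 |
| Length along $t1$ | 16 | 12 | 13 | 13 | 12 | 16 |

None of them is an arc of $H$. A path of two arcs with total step 3, 4 or 5 has length at least 13, 12 or 16, respectively. A path of three or more arcs has length at least 18. So the last row gives the true distances, and $E[L_{t1}]=41$.

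*A better a priori tour.* Skipping any one node of $(0,1,2,3,4,5,0)$ leaves length $4\cdot7+6=34$. Hence $0<E[L_{tp}]\le34$, and the left side of (4) is at least $7/34$. The right side is $1/5=7/35$, so (4) fails.

## 4. A Property of Optimal PTSP Tours

We now prove (4) under Jaillet's hypotheses, in a form free of denominators. The plan of comparing both expectations with the TSP length is his, and inequality (6) below is the counterpart of his Lemma 2, parts a(ii) and c(i). The simplification is to cut the route at its white nodes. This makes both Theorem 1 and the analysis of its terms unnecessary.

**Theorem 2** (Jaillet 1988). *Suppose that $d$ satisfies the triangle inequality, that the law is node-invariant, and that either $m\ge1$ or $n$ is prime. Then every tour $t$ satisfies*

$$\rho\,E[L_{t1}]\le E[L_t].$$

*In particular, (4) holds whenever its denominators are nonzero.*

**Proof.** Let $T$ be the length of $t1$ through all the nodes. By the triangle inequality, $L_{t1}\le T$.

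For $0\le r\le n-1$, the *$r$-leg* from $w_i$ is the walk that follows $t$ from $w_i$ to the $(r+1)$th white node after it, stopping on the way at the black nodes only. Let $W_r$ be the total length of the $n$ $r$-legs.

When $K\ge1$, the route consists of the $r$-legs from $w_i$ over all pairs $(i,r)$ for which $A_{i,r}$ occurs. Also, the events $A_{i,0},\dots,A_{i,n-1}$ partition the event that $w_i$ is present. Thus

$$E[L_t]\ge\sum_{r=0}^{n-1}\alpha_rW_r,\qquad\sum_{r=0}^{n-1}\alpha_r=\rho. \tag{5}$$

One $r$-leg leaves each white node and one enters it. The $r$-legs therefore join into closed walks that together visit all the white nodes. If $m\ge1$, each of these walks makes at least one full lap of $t$, and so visits every black node. We can then splice them, at a black node, into a single closed walk. If $m=0$, $n$ is prime and $r\le n-2$, they already form a single closed walk, because $r+1$ is coprime to $n$. In both situations, shortcutting this walk yields a tour, so

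$$W_r\ge T. \tag{6}$$

For $m\ge1$, (5) and (6) give $E[L_t]\ge\rho T\ge\rho E[L_{t1}]$.

For $m=0$, they give

$$E[L_t]\ge(\rho-\alpha_{n-1})\,T=\frac{E[K\mathbf 1_{\{K\ge2\}}]}{n}\,T\ge\rho\,P(K\ge2)\,T\ge\rho\,E[L_{t1}].$$

The second inequality holds because conditioning on $K\ge2$ cannot lower the mean of $K$. The third holds because $L_{t1}=0$ when $K\le1$. ∎

## 5. Conclusion

Jaillet's formula records the two ways of cutting one walk of $n$ laps. This view handles all node-invariant laws and all arrangements of the black nodes together, with no calculation beyond linearity of expectation.

His bound for the optimal TSP tour has a short proof independent of the formula, and the condition "$m\ge1$ or $n$ prime" cannot be removed from it. Our counterexample uses asymmetric distances and a fixed number of present nodes. It does not decide the conjecture when distances are required to be symmetric or presences to be independent.
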